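# Optimal Generalization Bounds for Sharpness-Aware Learning: From Full Batches to Single Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) replaces the training loss by its maximum over nearby parameters, usually computed separately on batches of size $m$. Its standard generalization bound needs an extra hypothesis on the population loss, holds equally for random perturbations, and does not depend on $m$. We determine how much overfitting the SAM objective can fail to detect, with matching upper and lower bounds for every $m$. For arbitrary bounded losses and perturbation sets, two graph parameters give the answer, and no extra hypothesis is needed. For Lipschitz, $\lambda$-weakly convex losses with $d$ parameters, $n\ge d$ examples and a fixed radius, the answer is

$$\Theta\Big(\tfrac1{\sqrt n}+\tfrac dn+\lambda\sqrt{\tfrac dn}+\min\Big\{\tfrac{m\lambda d}{n},\sqrt{\tfrac{\lambda d}{n}}\Big\}\Big).$$

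Thus worst-case perturbations give polynomially better guarantees than random ones, and small batches give polynomially better guarantees than large ones.

## 1 Introduction

SAM [1] trains a model by minimizing the largest training loss in a ball of radius $\rho$ around its parameters. Its theoretical support is a PAC-Bayesian inequality. For $d$ parameters and $n$ examples, Theorem 2 of [1] states that, with probability at least $1-\delta$,

$$L(\theta)\le \max_{\|\epsilon\|\le\rho}L_S(\theta+\epsilon)+\sqrt{\frac{d\log\Big(1+\frac{\|\theta\|^2}{\rho^2}\big(1+\sqrt{\log (n)/d}\big)^2\Big)+4\log\frac n\delta+\tilde O(1)}{n-1}}.\tag{1}$$

Here $L$ and $L_S$ are the population and training losses. The theorem assumes that Gaussian noise does not decrease the population loss: $L(\theta)\le\mathbb E_\epsilon L(\theta+\epsilon)$.

Andriushchenko and Flammarion [2] pointed out that this explanation is incomplete. The proof of (1) first bounds the loss under *random* perturbations, and passing to the worst case only loosens it. Moreover, implementations maximize separately on batches of size $m$. Experiments favor small $m$ [1, 2], and [1] proposed studying generalization through this *$m$-sharpness*. Inequality (1) does not distinguish batch sizes.

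These observations leave open what the best generalization bound in terms of $m$-sharpness is, and whether it benefits from the maximum or from small $m$. We formulate this as a minimax problem and solve it for two classes of losses. Our contributions are:

- **Arbitrary bounded losses.** We determine the optimal bound, up to universal constants, for every family of perturbation sets and all $n$ and $m$ (Theorem 4.2). The sets may be asymmetric and may depend on the parameter.
- **Weakly convex losses.** We determine the optimal bound for Euclidean SAM, with no logarithmic gaps (Theorem 4.4). It separates worst-case from random perturbations, and small from large batches, by powers of $n$.
- **Explicit bounds.** We show that (1) is true without its hypothesis. For adaptive SAM [3], we also reduce the dependence on the scale of the weights from logarithmic to doubly logarithmic.

## 2 Related work

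### 2.1 Sharpness and Generalization

**PAC-Bayesian bounds.** The proof of (1) uses a posterior concentrated inside the perturbation set. Kwon et al. [3] extend it to adaptive perturbations under the same hypothesis. Tran et al. [4] extend it to the bounded InfoNCE loss and combine it with a $\chi^2$ change of measure. We use both devices, with priors that depend on the population loss.

**Covering bounds.** The closest antecedent is Norton and Royset [5]. They bound the population loss by the largest training loss in a norm ball, using a covering argument that needs no Lipschitz constant. Theorem 4.1(i) is an elementary sharpening of that idea. Our main results are the matching rates, the treatment of asymmetric sets, and the dependence on $m$.

**Convex losses.** Uniform convergence for convex Lipschitz losses needs order $d/\varepsilon^2$ examples [6], whereas empirical risk minimization needs only $\tilde O(d/\varepsilon+1/\varepsilon^2)$ [7]. We use the hard instances of Feldman [6], and the decomposition into an affine part and a nonnegative remainder from Carmon, Livni and Yehudayoff [7]. Schliserman et al. [8] show that flat minima can overfit in convex problems.

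### 2.2 Graphs and Chaining

Our priors come from a fractional domination bound for directed graphs [9], which we reprove. The two graph parameters we use also occur in online learning with feedback graphs [10]. Combining PAC-Bayesian bounds with chaining is due to Audibert and Bousquet [11].

## 3 Problem Formulation and Notation

Let $\Theta\subseteq\mathcal W$ be a nonempty set of candidate parameters. Each $\theta\in\Theta$ has a perturbation set $N(\theta)\subseteq\mathcal W$ that contains $\theta$ and does not depend on the data. Standard SAM uses the closed Euclidean ball $N(\theta)=\mathbb B(\theta,\rho)$.

A loss is a map $\ell:\mathcal W\times\mathcal Z\to[0,1]$, measurable in $z$. The sample $S$ consists of $n\ge2$ independent draws from $P$, split into $b=n/m$ consecutive batches $B$ of size $m$. Write $L(w)$, $L_S(w)$ and $L_B(w)$ for the mean of $\ell(w,\cdot)$ under $P$, on $S$ and on $B$. Put $\Delta(w)=L(w)-L_S(w)$.

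The *$m$-sharp loss* is

$$L_S^m(\theta)=\frac1b\sum_B\ \sup_{w\in N(\theta)}L_B(w).$$

It satisfies $L_S^m(\theta)\ge L_S^n(\theta)\ge L_S(w)$ for every $w\in N(\theta)$. We study

$$G=\sup_{\theta\in\Theta}\big(L(\theta)-L_S^m(\theta)\big)_+,\qquad \Gamma(n,m)=\sup_{\mathcal Z,P,\ell}\mathbb E\,G .$$

Thus $G$ is the largest amount by which the generalization error $\Delta(\theta)$ exceeds the $m$-sharpness $L_S^m(\theta)-L_S(\theta)$.

We take each $L_S^m(\theta)$ to be measurable. As usual, an expected supremum means the supremum of the expected maxima over finite subsets. This agrees with the ordinary definition for countable $\Theta$, and for continuous losses with Euclidean balls. Theorem 4.1(i) and Section 4.2 need no such convention.

Changing one example changes $G$ by at most $1/n$. By McDiarmid's inequality, $G\le\mathbb EG+\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$, and

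$$\Pr(G\le\varepsilon)\ge\tfrac12\quad\Longrightarrow\quad\mathbb EG\le\varepsilon+n^{-1/2}.\tag{2}$$

Draw an arc $\theta\to\theta'$ between distinct points of $\Theta$ when $\theta'\in N(\theta)$. Define:

- $\alpha$, the largest size of a subset of $\Theta$ containing no arc;
- $\beta$, the largest size of a subset containing no directed cycle, counting cycles of length two.

Either may be infinite. Always $\alpha\le\beta$, with equality when the relation is symmetric.

Logarithms are natural. The symbols $c,C$ denote positive constants, and $\asymp$ denotes equality up to constant factors.

## 4 Proposed Framework

### 4.1 Theory Development

All proofs are in the Appendix. To bound $L(\theta)$, it suffices to find a *witness* $w\in N(\theta)$ that does not overfit and whose population loss is nearly as large as that of $\theta$. The first theorem bounds the cost of finding witnesses for all $\theta$ at once.

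**Theorem 4.1.** *Let $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $\theta\in\Theta$.*

*(i) If $\beta<\infty$, then $L(\theta)\le L_S^n(\theta)+\sqrt{\log(\beta/\delta)/(2n)}$.*

*(ii) If $\alpha<\infty$ and $\Theta$ is countable, then $L(\theta)\le L_S^n(\theta)+\sqrt{\log(2\alpha n/\delta)/(2n)}+1/n$.*

The $\log n$ in (ii) can be necessary for full batches, but small batches remove it. The next theorem gives the exact trade-off.

**Theorem 4.2.** *Let $\kappa=1+m/\log n$. For every family of perturbation sets, with universal constants,*

$$\Gamma(n,m)\asymp\min\left\{1,\sqrt{\frac{\log\big(2\min\{\beta,\alpha\kappa\}\big)}{n}}\right\}.$$

**Remark 4.3.** A notion of sharpness therefore certifies generalization for all bounded losses if and only if $\alpha<\infty$.

For standard SAM on $\Theta=\mathbb B(0,R)\subset\mathbb R^d$ with $R\ge2\rho$, volume comparison gives $(R/\rho)^d\le\alpha=\beta\le(1+2R/\rho)^d$. The rate is $\min\{1,\sqrt{d\log(R/\rho)/n}\}$ for every $m$.

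For the scale-invariant sets $N(\theta)=\mathbb B(\theta,2\|\theta\|)$ on $\mathbb R^d$, we have $\alpha=1$, and the points $4^je_1$ show that $\beta=\infty$. The rate is $\sqrt{\log(2+m/\log n)/n}$.

For Euclidean balls, then, any benefit of small batches must come from structure in the loss. A bound on negative curvature is enough.

Take $\Theta=\mathbb B(0,1)$, $\mathcal W=\mathbb B(0,2)\subset\mathbb R^d$ and $N(\theta)=\mathbb B(\theta,\rho)$. For $\lambda\in[0,1]$, let $\mathcal C_\lambda$ consist of the losses such that, for every $z$, the function $\ell(\cdot,z)$ is 1-Lipschitz and $\ell(\cdot,z)+\frac\lambda2\|\cdot\|^2$ is convex. Positive curvature is unrestricted. Let $\Gamma_\lambda(n,m)$ be the supremum of $\mathbb EG$ over this class and all distributions.

**Theorem 4.4.** *Fix $\rho\in(0,1/8]$. For all $d\le n$, $\lambda\in[0,1]$ and $m$ dividing $n$,*

$$\Gamma_\lambda(n,m)\asymp\frac1{\sqrt n}+\frac dn+\lambda\sqrt{\frac dn}+\min\left\{\frac{m\lambda d}{n},\sqrt{\frac{\lambda d}{n}}\right\}.$$

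*The constant in the upper bound depends only on $\rho$. The constant in the lower bound is universal.*

**Remark 4.5.** The proof shows why $m$ matters. Full-batch sharpness controls the mean gradient. Small-batch sharpness also controls the second moment of the per-example gradients. Under weak convexity, this bounds the variance of loss differences across all of $\Theta$. In the hard instance, rare examples have steep gradients that cancel in the mean, so only small batches detect them.

Random perturbations give no comparable improvement.

**Theorem 4.6.** *In the setting of Theorem 4.4, let $\epsilon$ have any mean-zero distribution supported on $\mathbb B(0,\rho)$. There are a loss in $\mathcal C_0$ and a distribution $P$ such that*

$$\mathbb E_S\sup_{\theta\in\Theta}\big(L(\theta)-\mathbb E_\epsilon L_S(\theta+\epsilon)\big)_+\ge c\sqrt{d/n}.$$

**Remark 4.7.** For convex losses and small $\varepsilon$, worst-case sharpness certifies generalization to accuracy $\varepsilon$ from order $d/\varepsilon+1/\varepsilon^2$ examples. Average-case sharpness at the same radius needs at least order $d/\varepsilon^2$.

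### 4.2 Practical Bounds

Theorem 4.1 gives explicit bounds for two objectives in common use. Both hold for every loss with values in $[0,1]$.

**Corollary 4.8 (SAM).** *Fix $\rho>0$. With probability at least $1-\delta$, for all $\theta\in\mathbb R^d$,*

$$L(\theta)\le\sup_{\|\epsilon\|\le\rho}L_S(\theta+\epsilon)+\sqrt{\frac{d\log(1+\|\theta\|^2/\rho^2)+3\log(n/\delta)}{n}}.$$

This implies (1) without the Gaussian hypothesis.

Adaptive SAM [3] uses $N(\theta)=\{\theta+(|\theta|+\eta)\odot u:\|u\|\le\rho\}$, where $\eta>0$ is an offset and the operations are coordinatewise. The complexity term in [3] is logarithmic in $\|\theta\|/(\eta\rho)$.

**Corollary 4.9 (adaptive SAM).** *With probability at least $1-\delta$, for all $\theta\in\mathbb R^d$,*

$$L(\theta)\le\sup_{w\in N(\theta)}L_S(w)+\sqrt{\frac{d\log\Big(1+\frac{\sum_i\log^2(1+|\theta_i|/\eta)}{\log^2(1+\rho)}\Big)+3\log\frac n\delta}{n}}.$$

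## 5 Comparison of Rates

The table evaluates Theorems 4.4 and 4.6 at $d\asymp\sqrt n$. Each entry is the order of the term that must be added to the training objective to bound the population loss. The term in (1) is of order at least $n^{-1/4}$ at unit-norm parameters in every column.

| Perturbation | $\lambda=0$ | $\lambda=n^{-1/4}$ | $\lambda=1$ |
|---|---|---|---|
| Random (lower bound) | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ |
| Worst case, $m=n$ | $n^{-1/2}$ | $n^{-3/8}$ | $n^{-1/4}$ |
| Worst case, $m\asymp n^{1/3}$ | $n^{-1/2}$ | $n^{-5/12}$ | $n^{-1/4}$ |
| Worst case, $m=1$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/4}$ |

**Effect of the maximum.** It improves the rate when negative curvature is small.

**Effect of the batch size.** It matters at intermediate curvature. In the middle column, per-example sharpness achieves the rate for estimating the loss of a single fixed model.

## 6 Conclusion

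We determined the optimal generalization bound in terms of $m$-sharpness for bounded losses and for weakly convex Lipschitz losses. The Gaussian hypothesis of the standard bound is unnecessary. Both the inner maximum and small batches can improve the rate polynomially.

These results concern exact inner maximization and uniform bounds. An exact minimizer $\hat\theta$ of $L_S^m$ satisfies $L(\hat\theta)\le\inf_\theta L_S^m(\theta)+G$. Smaller batches increase the first term, so they need not reduce test loss on every problem. We have not optimized the dependence on $\rho$ in Theorem 4.4.

## Appendix A. Three Lemmas

We use Bernstein's inequality in the following form. Let $Y_1,\dots,Y_n$ be i.i.d., with variance $v$ and $|Y_i-\mathbb EY_i|\le a$. Each one-sided deviation of their mean exceeds $\sqrt{2vx/n}+ax/(3n)$ with probability at most $e^{-x}$.

**Lemma A.1 (cf. [9]).** *Every nonempty finite $A\subseteq\Theta$ carries a probability distribution $\pi$ such that $\pi(N(\theta))\ge1/(2\alpha)$ for all $\theta\in A$.*

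*Proof.* Let $\nu$ be any distribution on $A$. Let $\tilde N(\theta)$ consist of $\theta$ and its neighbors in either direction. Give each $\theta$ in the support of $\nu$ an independent exponential clock of rate $\nu(\theta)$. The points that ring before all their neighbors span no arc. Taking expectations gives $\sum_\theta\nu(\theta)/\nu(\tilde N(\theta))\le\alpha$.

By Jensen's inequality, independent $\theta,w\sim\nu$ satisfy $\Pr(w\in\tilde N(\theta))\ge1/\alpha$. By symmetry, $\Pr(w\in N(\theta))\ge1/(2\alpha)$. So in the finite game with payoff $\mathbf 1[w\in N(\theta)]$, every mixed strategy for $\theta$ has a response of value at least $1/(2\alpha)$. The minimax theorem gives $\pi$. ∎

**Lemma A.2.** *Let $f:\mathcal Z\to[-1,1]$ have mean $\mu$ and variance $v$. Let $\bar f$ be its mean on $m$ independent examples, and put $h=\mathbb E\bar f_+$. For $0<s\le1/2$,*

$$sv\le|\mu|+\sqrt h\,e^{ms^2/2}.$$

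*Proof.* The function $1+s(f-\mu)$ is the density of a probability measure $Q$ with respect to $P$, and $\mathbb E_Qf=\mu+sv$. By Cauchy–Schwarz,

$$\mu+sv\le\mathbb E_{Q^m}\bar f_+\le\big(\mathbb E_{P^m}\bar f_+^2\big)^{1/2}(1+s^2v)^{m/2}\le\sqrt h\,e^{ms^2/2}.\qquad∎$$

**Lemma A.3.** *Let $z\in\{0,1\}^J$ have independent coordinates with means $p_j\in(0,3/4]$. Let $X_j$ and $X_{j,B}$ be the means of coordinate $j$ on $S$ and on $B$. Suppose that $u\in(0,1]$ and $4np_ju^2\le\log(2J)$ for all $j$. With probability at least $1/129$, some $j$ satisfies both*

$$X_j\le(1-u)p_j\qquad\text{and}\qquad\frac1b\sum_B(X_{j,B}-p_j)^2\le8\Big(u^2p_j^2+\frac{p_j}m\Big).$$

*Proof.* Fix $j$ and call this event $E_j$. Let $Q$ be the law of the $n$ values of coordinate $j$ when their mean is changed to $q=(1-u)p_j$.

By [12], a $\mathrm{Bin}(n,t)$ variable is at least $nt$ with probability greater than $1/4$ whenever $t>1/n$. Applied to the number of zeros, this gives $Q(X_j\le q)\ge1/4$ if $1-q>1/n$. If $1-q\le1/n$, a single zero suffices, so the probability is at least $1-q\ge1/4$.

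By Markov's inequality, the second condition fails with $Q$-probability at most $1/8$. Hence $Q(E_j)\ge1/8$, and Cauchy–Schwarz gives

$$\frac1{64}\le\Pr(E_j)\Big(1+\frac{u^2p_j}{1-p_j}\Big)^n\le2J\Pr(E_j).$$

The events $E_j$ are independent, so one occurs with probability at least $1-e^{-1/128}\ge1/129$. ∎

## Appendix B. Bounded Losses

### B.1 Proof of Theorem 4.1

**(i)** Fix $\gamma>0$. Starting from $\Theta$, repeatedly choose a remaining point $\theta_k$ whose population loss is within $\gamma$ of the supremum over the remaining points. Then delete every $\theta$ with $\theta_k\in N(\theta)$.

For $i<j$ we have $\theta_i\notin N(\theta_j)$. The chosen points therefore contain no directed cycle, and the process stops within $\beta$ steps. They do not depend on $S$. By Hoeffding's inequality, with probability at least $1-\delta$ they all satisfy $\Delta(\theta_k)\le t:=\sqrt{\log(\beta/\delta)/(2n)}$. If $\theta$ was deleted at step $k$, then

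$$L(\theta)\le L(\theta_k)+\gamma\le L_S^n(\theta)+t+\gamma.$$

Let $\gamma\downarrow0$, using continuity of outer probability along increasing unions.

**(ii)** It suffices to treat finite $\Theta$ and pass to an increasing union. Partition $[0,1]$ into $n$ intervals $I$ of length $1/n$. For each nonempty $\Theta_I=\{\theta\in\Theta:L(\theta)\in I\}$, take $\pi_I$ from Lemma A.1. With $t=\sqrt{\log(2\alpha n/\delta)/(2n)}$, put

$$U=2\alpha\sum_I\pi_I\{w:\Delta(w)>t\}.$$

Hoeffding's inequality gives $\mathbb EU\le\delta$, so $U<1$ with probability at least $1-\delta$. On that event, each $\theta\in\Theta_I$ has a witness $w\in N(\theta)\cap\Theta_I$ with $\Delta(w)\le t$. Thus $L(\theta)\le L(w)+1/n\le L_S^n(\theta)+t+1/n$. ∎

### B.2 Upper bound in Theorem 4.2

We may assume that $\Theta$ is finite. By Theorem 4.1(i) and (2), it remains to show that $G\le C\sqrt{\log(2\alpha\kappa)/n}$ with probability at least $1/2$. Theorem 4.1(ii) gives this when $\alpha>n$, so assume $\alpha\le n$.

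**Priors.** Put $K=\lceil\log_2n\rceil$ and $k_0=\min\{K,\lceil5\log_2\kappa\rceil\}$. Let $\mathcal I_k$ be the nested dyadic partitions of $[0,1]$ into $2^k$ intervals. For each interval with $\Theta_I\ne\emptyset$, take $\pi_I$ from Lemma A.1. Ignore the other intervals. Set

$$x_k=\log(32\alpha^24^k),\qquad y=\log(16\alpha^2K2^K),\qquad\omega=\sqrt{y/(2n)}.$$

Let $\sigma(w,w')$ be the standard deviation of $\ell(w,z)-\ell(w',z)$, and put

$$M(w,w')=\frac1b\sum_B\max\{L_B(w),L_B(w')\}.$$

Call a tuple $(w_{k_0},\dots,w_K)$ *good* if it satisfies

$$\Delta(w_{k_0})\le\sqrt{x_{k_0}/(2n)},\tag{3}$$

$$\Delta(w_k)-\Delta(w_{k-1})\le\sigma(w_k,w_{k-1})\sqrt{2x_k/n}+x_k/n\qquad(k_0<k\le K),\tag{4}$$

$$M(w_k,w_K)\ge\mathbb E_SM(w_k,w_K)-\omega\qquad(k_0\le k<K).\tag{5}$$

The expectation in (5) is taken with the parameters fixed. For fixed parameters, these inequalities fail with probabilities at most $e^{-x_{k_0}}$, $e^{-x_k}$ and $e^{-y}$, by the inequalities of Hoeffding, Bernstein and McDiarmid respectively.

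**Good witnesses exist.** Let $U$ be $4\alpha^2$ times the sum of the following masses:

- for each $I\in\mathcal I_{k_0}$, the $\pi_I$-mass of points violating (3);
- for each $k_0<k\le K$ and $I\in\mathcal I_k$ with parent $I'$, the $\pi_{I'}\otimes\pi_I$-mass of pairs $(w_{k-1},w_k)$ violating (4);
- for each $k_0\le k<K$ and $I\in\mathcal I_K$ with ancestor $I'\in\mathcal I_k$, the $\pi_{I'}\otimes\pi_I$-mass of pairs $(w_k,w_K)$ violating (5).

Then

$$\mathbb EU\le4\alpha^2\Big(\sum_{k\ge0}2^ke^{-x_k}+K2^Ke^{-y}\Big)=\frac12.$$

Hence $U<1$ with probability at least $1/2$. Fix such a sample and any $\theta$. Let $I_k\in\mathcal I_k$ contain $L(\theta)$. Draw the $w_k$ independently from the posteriors $\pi_{I_k}(\cdot\mid N(\theta))$.

Each posterior has density at most $2\alpha$ with respect to its prior, and each condition involves at most two coordinates. The tuple therefore fails to be good with probability at most $U<1$. So a good tuple exists with $w_k\in N(\theta)$ and $L(w_k)\in I_k$ for all $k$. In particular,

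$$L(\theta)\le L(w_K)+1/n,\qquad|L(w_k)-L(w_K)|\le2^{-k}.$$

**Two cases.** Define

$$h_k=\mathbb E_SM(w_k,w_K)-L(w_K)=\mathbb E_B\big(L_B(w_k)-L_B(w_K)\big)_+.$$

If $h_k\ge\omega$ for some $k_0\le k<K$, then (5) gives

$$L_S^m(\theta)\ge M(w_k,w_K)\ge L(w_K)\ge L(\theta)-1/n,$$

and we are done.

Otherwise, apply Lemma A.2 to $\ell(w_k,\cdot)-\ell(w_K,\cdot)$ with $s=1/(2\sqrt\kappa)$. Since $ms^2\le\frac14\log n$,

$$\sigma(w_k,w_K)^2\le2\sqrt\kappa\,\big(2^{-k}+\sqrt\omega\,n^{1/8}\big).$$

As $\alpha\le n$, we have $y\le C\log n$. Thus $\sqrt\omega\,n^{1/8}\le Cn^{-1/10}\le C2^{-k/10}$ for $k\le K$. If $k_0<K$, then also $\sqrt\kappa\le2^{k_0/10}$. The triangle inequality now gives

$$\sigma(w_k,w_{k-1})\le C2^{-(k-k_0)/20}\qquad(k_0<k\le K).$$

Summing (3) and (4), with $x_k=x_{k_0}+(k-k_0)\log4$, yields

$$\Delta(w_K)\le C\sqrt{\frac{x_{k_0}}n}+\frac{C\log^2n}{n}\le C\sqrt{\frac{\log(2\alpha\kappa)}n}.$$

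Finally, $L(\theta)-L_S^m(\theta)\le\Delta(w_K)+1/n$. ∎

### B.3 Lower bound in Theorem 4.2

Write $\Phi(t)=\min\{1,\sqrt{\log(2t)/n}\}$. Since $\min\{\beta,\alpha\kappa\}\le\alpha\min\{\beta,\kappa\}$, it suffices to prove

$$\Gamma\ge c\,\Phi(\alpha)\qquad\text{and}\qquad\Gamma\ge c\,\Phi(\min\{\beta,\kappa\}).$$

Given distinct $\theta_1,\dots,\theta_J$, let $\ell(\theta_j,z)=z_j$ and let the loss vanish at all other parameters. Take independent bits $z_j$ with means $p_j\in[1/2,3/4]$. Lemma A.3 with $u=\min\{1,\sqrt{\log(2J)/(3n)}\}$ gives

$$\mathbb E\max_j(p_j-X_j)_+\ge c\,\Phi(J).\tag{6}$$

If the chosen points span no arc, then $L_S^m(\theta_j)=X_j$. This proves $\Gamma\ge c\,\Phi(\alpha)$, letting $J\to\infty$ if $\alpha=\infty$. In particular, $\Gamma\ge c/\sqrt n$.

The second bound follows from this when $m<256\log n$. Otherwise, put $J_0=\lfloor\sqrt{m/(64\log n)}\rfloor\ge2$ and $J=\min\{\beta,J_0\}$. Choose $J$ points containing no directed cycle, and order them so that $\theta_i\in N(\theta_j)$ implies $i\le j$. Set $p_j=\frac12+\frac j{4J}$.

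Call a batch *sorted* if $X_{1,B}\le\dots\le X_{J,B}$. By Hoeffding's inequality, a batch is unsorted with probability at most $Je^{-m/(32J^2)}\le1/n$. On a sorted batch, the supremum over $N(\theta_j)$ equals $X_{j,B}$.

Let $F$ be the fraction of unsorted batches. Then $L_S^m(\theta_j)\le X_j+F$ for every $j$, so (6) gives $\Gamma+1/n\ge c\,\Phi(J)$. The term $1/n$ is absorbed because $\Gamma\ge c/\sqrt n$. Finally, $\kappa\le1+64(J_0+1)^2\le J_0^{10}$, so $\Phi(J)\ge c\,\Phi(\min\{\beta,\kappa\})$. ∎

## Appendix C. Weakly Convex Losses

Throughout this appendix, $\zeta=d/n\le1$.

### C.1 Upper bound in Theorem 4.4

Constants here may depend on $\rho$. By (2), it suffices to prove each of the following with probability at least $1/2$:

$$G\le C\big(n^{-1/2}+\zeta+\sqrt{\lambda\zeta}\big),\tag{7}$$

$$G\le C\big(n^{-1/2}+\zeta+\lambda\sqrt\zeta+m\lambda\zeta\big).\tag{8}$$

**Reduction to a finite set.** Put $r=\rho/2$. Cover $\Theta$ by at most $(1+4/r)^d$ closed balls of radius $r/2$. In the intersection of each ball with $\Theta$, choose a maximizer of $L$. Call the resulting set $T$.

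Every $\theta\in\Theta$ has some $\theta'\in T$ with $L(\theta')\ge L(\theta)$ and $\mathbb B(\theta',r)\subseteq\mathbb B(\theta,\rho)$. It therefore suffices to bound the gap on $T$, with perturbation radius $r$. We apply Bernstein's inequality with $x=\log(10|T|)\le Cd$, so each union bound over $T$ fails with probability at most $1/10$.

For $\theta\in T$, choose a measurable subgradient $g(\theta,z)$. It satisfies $\|g(\theta,z)\|\le1$ and

$$\ell(w,z)\ge\ell(\theta,z)+\langle g(\theta,z),w-\theta\rangle-\tfrac\lambda2\|w-\theta\|^2\qquad(w\in\mathcal W).\tag{9}$$

Write $\mu(\theta)$, $g_S(\theta)$ and $g_B(\theta)$ for its means under $P$, on $S$ and on $B$.

**Proof of (7).** Let $\theta_0$ minimize $\|\mu(\theta)\|$ on $T$, and define

$$D(w,z)=\ell(w,z)-\ell(\theta_0,z)-\langle g(\theta_0,z),w-\theta_0\rangle+\tfrac\lambda2\|w-\theta_0\|^2.$$

By (9), $0\le D\le9$. Hence $\operatorname{Var}D(w,z)\le9\,\mathbb ED(w,z)$.

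For $\theta\in T$, let $w_\theta$ maximize $L$ on $\mathbb B(\theta,r)$, and put $\Lambda=L(w_\theta)-L(\theta)\ge0$. Taking expectations in (9) gives

$$\Lambda\ge r\|\mu(\theta)\|-\lambda r^2/2,\qquad L(\theta)-L(\theta_0)\le2\|\mu(\theta)\|+2\lambda.$$

Since $\|w_\theta-\theta_0\|\le3$ and $\|\mu(\theta_0)\|\le\|\mu(\theta)\|$,

$$\mathbb ED(w_\theta,z)\le\Lambda+5\|\mu(\theta)\|+7\lambda\le C(\Lambda+\lambda).$$

The deviation $\Delta(w_\theta)$ equals the corresponding deviation of $D(w_\theta,\cdot)$ plus

$$\Delta(\theta_0)+\langle\mu(\theta_0)-g_S(\theta_0),w_\theta-\theta_0\rangle.$$

Both $|\Delta(\theta_0)|$ and $\|\mu(\theta_0)-g_S(\theta_0)\|$ have second moment at most $1/n$. So with probability at least $9/10$, the displayed expression is at most $Cn^{-1/2}$ for all $\theta$.

Apply Bernstein's inequality to $D(w_\theta,\cdot)$. With probability at least $4/5$, all $\theta\in T$ satisfy

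$$L(\theta)-L_S(w_\theta)=\Delta(w_\theta)-\Lambda\le C\big(n^{-1/2}+\zeta+\sqrt{(\Lambda+\lambda)\zeta}\big)-\Lambda.$$

The inequality $C\sqrt{\Lambda\zeta}-\Lambda\le C^2\zeta/4$ now gives (7).

**Proof of (8).** Let $c_0>0$ be a small constant, fixed below. If $m\zeta>c_0$, then $\sqrt{\lambda\zeta}\le\lambda+\zeta\le m\lambda\zeta/c_0+\zeta$, and (7) implies (8). So assume $m\zeta\le c_0$.

*Step 1: batch gradients bound the generalization error.* Put

$$v(\theta)=\mathbb E\|g(\theta,z)-\mu(\theta)\|^2,\qquad\sigma(\theta)^2=\mathbb E\|g_B(\theta)\|^2=\|\mu(\theta)\|^2+v(\theta)/m.$$

Then $\mathbb E\|g(\theta,z)\|^2\le m\sigma(\theta)^2$. Let $\theta_1$ minimize $\sigma$ on $T$. Using (9) in both directions gives

$$|\ell(\theta,z)-\ell(\theta_1,z)|\le2\|g(\theta,z)\|+2\|g(\theta_1,z)\|+2\lambda.$$

This difference therefore has $L^2$ norm at most $4\sqrt m\,\sigma(\theta)+2\lambda$. Apply Bernstein's inequality to it, and Chebyshev's inequality to $\Delta(\theta_1)$. With probability at least $4/5$, for all $\theta\in T$,

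$$\Delta(\theta)\le C\big(n^{-1/2}+\zeta+\lambda\sqrt\zeta+\sigma(\theta)\sqrt{m\zeta}\big).\tag{10}$$

*Step 2: batch gradients force sharpness.* Fix $\theta$ and drop it from the notation. Set

$$\tau=\max\{\lambda,1/m,\sigma\},\qquad\gamma_B=\|g_B\|,\qquad Y_B=\min\{\tau,\gamma_B^2/\tau\}.$$

Move a distance $t=r\min\{1,\gamma_B/\tau\}$ in the direction of $g_B$. Since $\lambda t\le\gamma_B$, inequality (9) shows that $L_B$ increases by at least $t\gamma_B/2\ge rY_B/2$. Thus

$$L_S^m(\theta)-L_S(\theta)\ge\frac r{2b}\sum_BY_B.\tag{11}$$

To bound $\mathbb EY_B$ from below, let $\xi_1,\dots,\xi_m$ be the centered gradients in a batch. They are independent and have norm at most 2. Expanding the fourth power gives $\mathbb E\|\sum_i\xi_i\|^4\le4mv+3m^2v^2$. Therefore

$$\mathbb E\gamma_B^4\le8\big(\|\mu\|^4+4\sigma^2/m^2+3\sigma^4\big)\le64\sigma^2\tau^2.$$

For $y\ge0$ we have $\min\{\tau^2,y\}\ge y-y^2/(4\tau^2)$. Taking $y=\gamma_B^2/32$ yields

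$$\tau\,\mathbb EY_B\ge\frac{\sigma^2}{32}-\frac{\sigma^2}{64}=\frac{\sigma^2}{64}.$$

The $Y_B$ are independent and lie in $[0,\tau]$, so their variance is at most $\tau\,\mathbb EY_B$. By Bernstein's inequality, with probability at least $9/10$, for all $\theta\in T$,

$$\frac1b\sum_BY_B\ge\frac12\mathbb EY_B-\frac{2\tau x}b\ge\frac{\sigma^2}{128\tau}-C\tau m\zeta.\tag{12}$$

*Step 3: comparison.* Combining (10)–(12), with probability at least $7/10$,

$$L(\theta)-L_S^m(\theta)\le C\big(n^{-1/2}+\zeta+\lambda\sqrt\zeta\big)+\Big[C\sigma\sqrt{m\zeta}-\frac{c\sigma^2}\tau+C\tau m\zeta\Big].$$

If $\tau=\sigma$, the bracket equals $\sigma(C\sqrt{m\zeta}-c+Cm\zeta)$, which is nonpositive once $c_0$ is small enough. Otherwise $\tau\le\lambda+1/m$. Completing the square in $\sigma$ then bounds the bracket by $C\tau m\zeta\le C(m\lambda\zeta+\zeta)$. This proves (8). ∎

### C.2 Lower bound in Theorem 4.4

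Choose unit vectors $v_1,\dots,v_J$ with pairwise inner products at most $1/2$ and $\log J\ge d/8$. Greedy selection from $\{\pm d^{-1/2}\}^d$ gives such a family, because by Hoeffding's inequality each choice excludes at most an $e^{-d/8}$ fraction of the cube.

Let the $z_j$ be independent bits with mean $p$. Following [6], define the convex, 1-Lipschitz function

$$H(w,z)=\max_j\,z_j\big(\langle w,v_j\rangle-\tfrac34\big)_+.$$

Since $\rho\le1/8$,

$$H(w,z)=z_j\big(\langle w,v_j\rangle-\tfrac34\big)\qquad\text{on }\mathbb B(v_j,\rho).\tag{13}$$

Each loss below belongs to $\mathcal C_\lambda$ after adding 2 and dividing by 4. This only divides the gap by 4. We obtain the four terms separately.

**The term $n^{-1/2}$.** Take $\ell(w,z)=z_1$ and $p=1/2$, and apply (6) to this one coordinate.

**The term $\zeta$.** Take $\ell=H$ and $p=\zeta/32$. Lemma A.3 with $u=1$ shows that, with constant probability, some $X_j=0$. By (13), $L_S^m(v_j)=0$, while $L(v_j)=p/4$.

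**The term $\lambda\sqrt\zeta$.** Let $\psi(w)=\chi(\|w\|^2)$, where $\chi$ is smooth, equals $c$ on $[0,1/64]$, vanishes on $[1/16,\infty)$, and takes values in $[0,c]$. For a small universal $c$, the gradient and Hessian of $\psi$ have norm at most 1 in every dimension.

Take $\ell(w,z)=\lambda\sum_jz_j\psi(w-v_j)$ and $p=1/2$. The summands have disjoint supports, and the loss is constant on each $\mathbb B(v_j,\rho)$. The gap at $v_j$ is therefore $c\lambda(p-X_j)$. Apply Lemma A.3 with $u=\sqrt\zeta/4$.

**The term $\min\{m\lambda\zeta,\sqrt{\lambda\zeta}\}$.** This term is at most $\zeta$ if $\lambda\le\zeta$, so assume $\lambda>\zeta$. Put

$$u=\min\Big\{\frac1{64},\ \frac{m\zeta}{2048},\ \sqrt{\frac\zeta{32\lambda}}\Big\}.$$

It suffices to show $\Gamma_\lambda\ge c\lambda u$. The previous construction does this if $u<\sqrt\zeta$. Otherwise, set $p=\zeta/(32u^2)$. Then $\lambda\le p\le1/32$, $\;4npu^2=d/8$ and $pmu\ge64$. Take

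$$\ell(w,z)=\frac\lambda pH(w,z)-\frac\lambda2\|w\|^2.$$

For $\|\epsilon\|\le\rho$, identity (13) gives

$$L_B(v_j+\epsilon)-L_B(v_j)=\frac\lambda p(X_{j,B}-p)\langle\epsilon,v_j\rangle-\frac\lambda2\|\epsilon\|^2\le\frac{\lambda(X_{j,B}-p)^2}{2p^2}.$$

Also, $\Delta(v_j)=\lambda(p-X_j)/(4p)$. With probability at least $1/129$, Lemma A.3 supplies an index $j$ for which

$$L(v_j)-L_S^m(v_j)\ge\frac{\lambda u}4-4\lambda u^2-\frac{4\lambda}{pm}\ge\frac{\lambda u}8.$$

The largest of the four terms is at least a quarter of their sum. ∎

### C.3 Proof of Theorem 4.6

Take $\ell=H$ and $p=1/2$, normalized as above. By (13), the loss is affine on $\mathbb B(v_j,\rho)$, so $\mathbb E_\epsilon L_S(v_j+\epsilon)=L_S(v_j)$. Before normalization, the gap at $v_j$ is $(p-X_j)/4$. Apply Lemma A.3 with $u=\sqrt\zeta/4$. ∎

## Appendix D. Explicit Bounds

### D.1 Proof of Corollary 4.8

For $\Theta=\mathbb B(0,R)$, the number $\beta$ is the largest size of a subset with pairwise distances greater than $\rho$. With $t=R/\rho$, we claim that

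$$\beta\le4(1+t^2)^{2d}.\tag{14}$$

Points of such a subset that lie in one ball of radius $\rho/\sqrt2$ have pairwise negative inner products relative to its center. At most $d+1$ vectors in $\mathbb R^d$ have this property. Also $d+1\le4(9/8)^d$, since $(d+1)(8/9)^d$ is largest at $d=7$, where it is below 4. There are three cases.

- If $t\le1/2$, then $\beta=1$.
- If $1/2<t\le1/\sqrt2$, then $\beta\le d+1$, and (14) follows.
- If $t>1/\sqrt2$, the balls of radius $\rho/\sqrt2$ around the points overlap at most $d+1$ times. Comparing volumes gives $\beta\le(d+1)(1+\sqrt2\,t)^d$. Moreover, $\frac98(1+\sqrt2\,t)\le(1+t^2)^2$, because equality holds at $t=1/\sqrt2$ and the right side grows faster from there.

This proves (14).

For $j=1,\dots,n$, define $R_j$ by $d\log(1+R_j^2/\rho^2)=j$. Apply Theorem 4.1(i) to each $\mathbb B(0,R_j)$ with failure probability $\delta/n$. By (14), the additive term on that ball is at most

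$$\sqrt{\big(j+\log2+\tfrac12\log(n/\delta)\big)/n}.$$

Given $\theta$, let $A=d\log(1+\|\theta\|^2/\rho^2)$. The corollary is trivial if $A>n$. Otherwise, take $j=\max\{1,\lceil A\rceil\}\le A+1$ and use $1+\log2\le\frac52\log2\le\frac52\log(n/\delta)$. ∎

### D.2 Proof of Corollary 4.9

Apply the bijection $\varphi(a)=\operatorname{sign}(a)\log(1+|a|/\eta)$ coordinatewise. Its derivative satisfies

$$\varphi'(s)=\frac1{|s|+\eta}\ge\frac1{|a|+\eta+|s-a|}.$$

Integrating between $a$ and $a'$ gives

$$\frac{|a'-a|}{|a|+\eta}\le e^{|\varphi(a')-\varphi(a)|}-1.$$

Put $r=\log(1+\rho)$. By convexity, $e^s-1\le s\rho/r$ for $s\in[0,r]$. Hence $\|\varphi(w)-\varphi(\theta)\|\le r$ implies $w\in N(\theta)$. The result follows by applying Corollary 4.8, with radius $r$, to the loss $\ell(\varphi^{-1}(\cdot),z)$. ∎
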